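\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Summability for the second-order Beckmann problem]{Summability for the second-order Beckmann problem: contracting martingale couplings and the critical exponent}
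\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{second-order Beckmann problem; transport density; martingale couplings; convex-concave order; optimal grillage}
\subjclass[2020]{Primary: 49Q22, 49N60, 60G42; secondary: 28A50, 52A20, 74P05}

\begin{abstract}
We determine how much integrability the solutions of the second-order Beckmann problem inherit from the data. Any two absolutely continuous probability measures with finite second moments and common barycentre admit an absolutely continuous optimal grillage. No assumption is made on the third marginal of an optimal plan.

For compactly supported densities in $L^p(\R^n)$ the grillage can be chosen in $L^p$ whenever $n\le2$ or $p<n/(n-2)$. In particular, every bounded, compactly supported, balanced planar load is carried by an optimal grillage with bounded bending moment. The range is sharp: for $n\ge3$ there are smooth data with no optimal solution in $L^{n/(n-2)}$.

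We also settle the question for measures in convex-concave order with respect to subspaces $V_1,V_2$. If both subspaces are non-trivial, the same dichotomy holds with $n$ replaced by the larger of their dimensions. If one of them is trivial, every exponent is allowed.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to develop the $L^p$ theory of the second-order Beckmann problem. Bo\l{}botowski and Bouchitt\'e \cite{BB} showed that this problem is solved by a superposition of straight bars, called a grillage. Ciosmak \cite{C} described the underlying transport plans by means of leaf decompositions and bimartingale couplings. In both works the solution is a matrix-valued measure. We ask whether it can be taken to be a function when the data are functions, and how large this function has to be.

For the first-order problem the answer is the summability theory of the transport density, which holds for all exponents in all dimensions. At second order the same is true in the plane, while a critical exponent appears from dimension three onwards.

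There are three ingredients. The first is a refinement of Strassen's theorem: one can always choose a martingale coupling that compresses volume no faster than a homothety does. The second is a localisation on the faces of a convex function, which treats the exponents beyond the critical one. The third consists of two rigid configurations, in which every optimal solution is forced to concentrate.

\subsection{Classical Beckmann problem and the transport density}

Let $\mu,\nu$ be compactly supported probability measures on $\R^n$. The classical problem asks for a vector measure of least mass with divergence $\mu-\nu$. The total variation of a minimiser is the \emph{transport density}, the coefficient in the Monge--Kantorovich system of Evans and Gangbo \cite{EG}. For absolutely continuous data it is unique and absolutely continuous \cite{A,FM}. If $\mu,\nu\in L^p$, then it belongs to $L^p$, for every $p\in[1,\infty]$; see \cite{DP02,DEP,DP04,Sa}.

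Santambrogio's proof \cite{Sa} takes the target to be discrete. The mass sent to a given atom then moves by homotheties. Masses sent to different atoms never meet, because transport rays do not cross.

\subsection{Summability for the Hessian}

\subsubsection{Second-order Beckmann problem}

Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre. For a finite measure $\rho$ with values in symmetric matrices, let $\abs\rho$ be its total variation with respect to the Schatten $1$-norm $\norm\cdot_1$. We study
\begin{equation}\label{eqn:beckmann}
\min\big\{\abs\rho(\R^n)\mid \dv^2\rho=\nu-\mu\big\},
\end{equation}
and call its minimisers \emph{optimal solutions}. We write $\lambda$ for the Lebesgue measure and identify absolutely continuous measures with their densities. By $\norm\rho_{L^p}$ we mean the norm of the density of $\abs\rho$.

Put $x_t=(1-t)x+tz$. To a measure $\pi$ on pairs $(x,z)$ we attach the positive semi-definite measure
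\begin{equation}\label{eqn:green}
G_\pi(E)=\int\!\!\int_0^1(1-t)\,\one_E(x_t)\,(z-x)(z-x)^*\,dt\,d\pi(x,z).
\end{equation}
If $\pi$ is a martingale coupling of $\mu$ and $\gamma\in\mathcal P_2(\R^n)$, then Taylor's formula gives $\dv^2G_\pi=\gamma-\mu$.

Let $\Sigma(\mu,\nu)$ consist of the laws $\sigma$ of triples $(X,Y,Z)$ with $X\sim\mu$, $Y\sim\nu$, $\E(Z\mid X)=X$ and $\E(Z\mid Y)=Y$. By \cite[Theorem 1.1, Corollary 1.2]{BB}, the value of \eqref{eqn:beckmann} equals both
\begin{equation}\label{eqn:plans}
\min\Big\{\int\tfrac12\big(\abs{z-x}^2+\abs{z-y}^2\big)\,d\sigma\mid\sigma\in\Sigma(\mu,\nu)\Big\}
\end{equation}
and
\begin{equation}\label{eqn:dual}
\max\Big\{\int u\,d(\nu-\mu)\mid Du\text{ is }1\text{-Lipschitz}\Big\}.
\end{equation}
We speak of \emph{optimal plans} and \emph{optimal potentials}, respectively. The \emph{grillage} of an optimal plan,
\[
\rho_\sigma=G_{\mathrm P_{13}\sigma}-G_{\mathrm P_{23}\sigma},
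\]
is an optimal solution. Here $\mathrm P_{ij}\sigma$ denotes a two-fold marginal.

\subsubsection{Two obstacles}

First, optimality does not prevent bars from crossing. If $\mu\prec_c\nu$ are in convex order, every martingale coupling yields an optimal plan, and every positive semi-definite solution of $\dv^2\rho=\nu-\mu$ is optimal. Consequently no estimate can hold for all optimal solutions. Indeed, let $n\ge2$ and $\nu-\mu=\Delta a$, where $0\le a\in\mathcal C_c^\infty(\R^n)$ and $a(0)>0$. If $\varphi$ is the product of $\abs{x_1}$ with a sufficiently small bump at the origin, then $(a+\Delta\varphi)\mathrm{Id}-D^2\varphi$ is optimal and charges a hyperplane. A solution therefore has to be selected.

Second, the bars end on the third marginal $\gamma=\mathrm P_3\sigma$, which is not prescribed. The leafwise description in \cite[Theorem 1.1]{C} assumes that $\gamma$ can be taken absolutely continuous. By \cite[Example 5.4]{C}, it may instead be forced to have atoms.

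\subsubsection{General measures}

We say that $p\in[1,\infty]$ is \emph{$k$-admissible} if $k\le2$, or if $k\ge3$ and $p<k/(k-2)$. The next two theorems are the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ be absolutely continuous and have common barycentre. Let $\gamma$ be the third marginal of any optimal plan. Then there is an optimal plan $\sigma$ with third marginal $\gamma$ such that
\begin{enumerate}[label=(\roman*)]
\item\label{i:ac} the grillage $\rho_\sigma$ is absolutely continuous.
\end{enumerate}
If $\mu,\nu$ are supported in a ball of radius $R$, then $\sigma$ can be chosen so that, in addition,
\begin{enumerate}[label=(\roman*),resume]
\item\label{i:lp} for every $n$-admissible $p$,
\[
\norm{\rho_\sigma}_{L^p}\le C(n,p)R^2\big(\norm\mu_{L^p}+\norm\nu_{L^p}\big),
\]
with $C(2,p)=8$ for all $p\in[1,\infty]$;
\item\label{i:weak} if $n\ge3$ and $\mu,\nu\le M$, then $\abs{\rho_\sigma}(E)\le24nR^2(M\lambda(E))^{2/n}$ for all Borel sets $E$, so that $\rho_\sigma$ belongs to weak $L^{n/(n-2)}$.
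\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there are probability densities $\mu,\nu\in\mathcal C_c^\infty(\R^n)$ with common barycentre and with the following property. If $n\ge3$, no optimal solution belongs to $L^{n/(n-2)}$. If $n=2$, no optimal solution has a continuous density.
\end{theorem}

Theorem \ref{thm:sharp} concerns all minimisers of \eqref{eqn:beckmann}, whether or not they are grillages.

\subsubsection{Summable third marginal}

Concentration of the third marginal is the only obstruction. A quantitative form of the hypothesis of \cite[Theorem 1.1]{C} restores the full range of exponents.

\begin{theorem}\label{thm:third}
Let $p\in[1,\infty]$, and let $\mu,\nu\in L^p$ be probability densities with common barycentre, supported in a ball of radius $R$. Suppose that some optimal plan has third marginal $\gamma\in L^p$. Then there is an optimal solution with
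\[
\norm\rho_{L^p}\le C(n)R^2\big(\norm\mu_{L^p}+\norm\nu_{L^p}+\norm\gamma_{L^p}\big).
\]
\end{theorem}

\subsubsection{Convex-concave order}

Let $\R^n=V_1\oplus V_2$ be an orthogonal decomposition. Following \cite{C}, we write $\mu\prec_{c-c}\nu$ if $\int g\,d\mu\le\int g\,d\nu$ for every $g$ of at most quadratic growth that is convex along $V_1$ and concave along $V_2$. Such pairs are the model problems produced by the localisation in \cite{C}. For them the answer depends on the signature.

\begin{theorem}\label{thm:cc}
Let $k=\max(\dim V_1,\dim V_2)$ and $p\in[1,\infty]$. The following conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item\label{i:est} there is $C$ such that any probability densities $\mu\prec_{c-c}\nu$ in $L^p$, supported in a ball of radius $R$, admit an optimal solution with $\norm\rho_{L^p}\le CR^2(\norm\mu_{L^p}+\norm\nu_{L^p})$;
\item\label{i:qual} any bounded, compactly supported probability densities $\mu\prec_{c-c}\nu$ admit an optimal solution in $L^p$;
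\item\label{i:range} $p$ is $k$-admissible, or one of $V_1,V_2$ is trivial.
\end{enumerate}
\end{theorem}

Thus bounded, compactly supported densities in convex order have a bounded optimal solution in every dimension. Once there are three convex directions, a single concave direction destroys this property.

\subsection{Relation to optimal grillage}

For $n=2$ the measure $\rho$ is the bending moment of a plate under the load $f=\nu-\mu$, and $\abs\rho$ describes the material required; see \cite{BB}. Apply Theorem \ref{thm:main} to the normalised positive and negative parts of $f$. It shows that a bounded load in a disc of radius $R$, with zero mass and zero first moment, is carried by an optimal grillage with $\abs\rho\le16R^2\norm f_{L^\infty}$. Concentrated ribs are never needed, and a bound on the thickness at this level costs nothing.

In any dimension, Theorem \ref{thm:main} and Lemma \ref{lem:slack} show that for absolutely continuous data the second-order Monge--Kantorovich system
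\[
\dv^2\rho=\nu-\mu,\qquad-\mathrm{Id}\le D^2u\le\mathrm{Id},\qquad\langle D^2u,\rho\rangle=\norm\rho_1\quad\text{almost everywhere}
\]
has a solution with $\rho\in L^1$.

\subsection{Further research}

The solution in Theorem \ref{thm:third} is obtained by duality, and we do not show that it is a grillage.

\begin{question}
Can it be chosen to be a grillage? For bounded data and $n\ge3$, does $\gamma\in L^r$ with $r>n/2$ already yield a bounded optimal solution?
\end{question}

\subsection{Literature}

The closest works are \cite{BB}, \cite{C} and \cite{Bo}. They concern duality, the structure of plans, and optimal convex dominance. It is observed in \cite{BB} that third marginals tend to charge lower-dimensional sets. We know of no earlier general result on absolute continuity or summability of the solutions of \eqref{eqn:beckmann} for $n\ge2$.

Section \ref{s:contract} combines Strassen's separation argument \cite{St} with the homotheties of \cite{Sa}. The splitting of a point among the vertices of a triangulation is familiar from dual quantisation \cite{PW}.

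Section \ref{s:leaves} follows the scheme of localising along the flat pieces of an optimiser \cite{K,C21,C}. Caravenna and Daneri \cite{CD} proved absolute continuity of the conditional measures on the faces of a convex function. Ciosmak's measure contraction theorem for leaves is discussed in \cite[Section 1.2.7]{C}. We prove the concavity property that we need by means of the generalised geodesics of \cite[Chapter 9]{AGS}. Proposition \ref{pro:approx} is a second-order relative of the directed Poincar\'e inequalities for monotone functions \cite{FP}.

The measures in Theorem \ref{thm:sharp} are an $n$-dimensional version of \cite[Example 5.4]{C}.

\subsection{Organisation of the paper}

Section \ref{s:prelim} collects consequences of duality. Section \ref{s:contract} constructs contracting martingale couplings and proves Theorem \ref{thm:main}. Section \ref{s:leaves} proves Theorem \ref{thm:third}. Section \ref{s:sharp} contains the two rigid configurations and the proofs of Theorems \ref{thm:sharp} and \ref{thm:cc}.

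\section{Optimal solutions and optimality conditions}\label{s:prelim}

If $\rho$ is finite and $\dv^2\rho=\nu-\mu$ with $\mu,\nu\in\mathcal P_2(\R^n)$, then
\begin{equation}\label{eqn:test}
\int v\,d(\nu-\mu)=\int\langle D^2v,d\rho\rangle
\end{equation}
for every smooth $v$ with bounded Hessian. Indeed, for a cut-off function $\chi$ the Hessians of $v\chi(\cdot/r)$ are bounded uniformly in $r\ge1$, and dominated convergence applies.

By \cite[Corollary 1.2]{BB}, an optimal plan is concentrated on triples with $\abs{2z-x-y}\le\abs{x-y}$. Hence, by the parallelogram identity, its third marginal $\gamma$ satisfies
\begin{equation}\label{eqn:support}
\operatorname{supp}\gamma\subset\overline B(0,\sqrt2R)\quad\text{whenever}\quad\operatorname{supp}(\mu+\nu)\subset\overline B(0,R).
\end{equation}

\begin{lemma}\label{lem:glue}
Let $\gamma$ be the third marginal of an optimal plan. Let $\rho_1,\rho_2$ be finite positive semi-definite measures with $\dv^2\rho_1=\gamma-\mu$ and $\dv^2\rho_2=\gamma-\nu$. Then $\rho_1-\rho_2$ is an optimal solution.

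If $\rho_i=G_{\pi_i}$ for martingale couplings $\pi_1$ of $(\mu,\gamma)$ and $\pi_2$ of $(\nu,\gamma)$, then $\rho_1-\rho_2$ is the grillage of an optimal plan with third marginal $\gamma$.
\end{lemma}

\begin{proof}
By the martingale conditions, every plan in $\Sigma(\mu,\nu)$ with third marginal $\gamma$ has cost $\frac12\int\abs x^2\,d(2\gamma-\mu-\nu)$. This number is therefore the optimal value. By \eqref{eqn:test} it equals $\tr(\rho_1+\rho_2)(\R^n)$, which is at least $\abs{\rho_1-\rho_2}(\R^n)$. For the second assertion, glue $\pi_1$ and $\pi_2$ along $\gamma$.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $u$ be an optimal potential and $\rho=\hat\rho\abs\rho$ an optimal solution. At $\abs\rho$-almost every Lebesgue point $x$ of $D^2u$ we have $\langle D^2u(x),\hat\rho(x)\rangle=1$. At such a point, $\hat\rho(x)e=\kappa e$ with $\kappa\ne0$ implies $D^2u(x)e=\operatorname{sign}(\kappa)e$.
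\end{lemma}

\begin{proof}
The mollifications $u_\delta$ of $u$ by an even kernel converge uniformly to $u$. By \eqref{eqn:test},
\[
\int\big(1-\langle D^2u_\delta,\hat\rho\rangle\big)\,d\abs\rho=\int(u-u_\delta)\,d(\nu-\mu)\longrightarrow0.
\]
The integrands on the left are non-negative, so Fatou's lemma gives the first claim. For the second, expand $\langle D^2u,\hat\rho\rangle$ in an eigenbasis of $\hat\rho$ and use $-\mathrm{Id}\le D^2u\le\mathrm{Id}$.
\end{proof}

\section{Contracting martingale couplings}\label{s:contract}

\subsection{Strassen's theorem with a bound on compression}

Let $1\le k\le n$. Write $x=(x',x'')\in\R^k\times\R^{n-k}$ and $V=\R^k\times\{0\}$. Let $Q=Q'\times Q''$ be a closed cube, and let $d$ be the diameter of $Q'$.

We call a non-negative measure $\Pi$ on $Q\times Q$ \emph{contracting} if
\begin{enumerate}[label=(\alph*)]
\item\label{i:kernel} its first marginal is the Lebesgue measure on $Q$, it is concentrated on $\{z-x\in V\}$, and $\int h(x)(z-x)\,d\Pi=0$ for all continuous $h$;
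\item\label{i:mcp} $(x_t)_\#\Pi\le(1-t)^{-k}\lambda$ for all $t\in[0,1)$;
\item\label{i:plane} in the case $k\le2$, also $\tr G_\Pi\le\frac12d^2\lambda$.
\end{enumerate}
For a probability density $\mu$ on $Q$, the measure $\mu\Pi=\mu(x)\,d\Pi(x,z)$ is then a martingale coupling with first marginal $\mu$.

\begin{theorem}\label{thm:strassen}
Let $\mu,\gamma$ be probability measures on $Q$ with $\mu\ll\lambda$. Suppose that they admit a martingale coupling concentrated on $\{z-x\in V\}$. Then there is a contracting $\Pi$ such that $\mu\Pi$ has second marginal $\gamma$.
\end{theorem}

No regularity of $\gamma$ is assumed. We first exhibit a supply of contracting measures.

\begin{lemma}\label{lem:simplex}
Partition $Q''$ into finitely many Borel sets $E_j$. For each $j$, tile $Q'$ by finitely many $k$-simplices with disjoint interiors. If $x''\in E_j$ and $x'$ lies in a simplex of the $j$-th tiling, with vertices $a_0,\dots,a_k$ and barycentric coordinates $b_0,\dots,b_k$, put
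\[
K_x=\sum_{i=0}^kb_i(x')\,\delta_{(a_i,x'')}.
\]
Then $d\Pi=dK_x(z)\,dx$ is contracting.
\end{lemma}

\begin{proof}
Condition \ref{i:kernel} is clear. The variable $x''$ does not move, and $x'$ does not leave its simplex $\Delta$. It therefore suffices to check \ref{i:mcp} and \ref{i:plane} on $\Delta$.

The homothety $x'\mapsto\xi=(1-t)x'+ta_i$ satisfies $b_i(\xi)=(1-t)b_i(x')+t$. So it pushes $b_i(x')\,dx'$ forward to
\[
(1-t)^{-k-1}\big(b_i(\xi)-t\big)_+\,d\xi\quad\text{on }\Delta.
\]
Since $(b_i-t)_+\le(1-t)b_i$ and $\sum_ib_i=1$, summation over $i$ gives \ref{i:mcp}.

Let $r_i=1-b_i(\xi)$. Then $(1-t)\abs{a_i-x'}=\abs{a_i-\xi}\le r_id$. Substituting $s=1-t$ in \eqref{eqn:green}, we bound the density of $\tr G_\Pi$ at $\xi$ by
\[
d^2\sum_{i=0}^kr_i^2\int_{r_i}^\infty s^{-k-2}(s-r_i)\,ds=\frac{d^2}{k(k+1)}\sum_{i=0}^kr_i^{2-k}.
\]
For $k=2$ this equals $d^2/2$. The same holds for $k=1$, as then $r_0+r_1=1$.
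\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strassen}]
Conditions \ref{i:kernel}--\ref{i:plane} are linear equalities and inequalities that can be tested on continuous functions. Hence the contracting measures form a convex, weakly compact set.

The map $\Pi\mapsto\mathrm P_2(\mu\Pi)$ is affine. It is also continuous on this set, because the first marginal of $\Pi$ is fixed and $\mu$ is an $L^1$ limit of continuous functions. Its image is thus convex and compact. By the Hahn--Banach theorem it suffices to find, for given $\psi\in\mathcal C(Q)$ and $\varepsilon>0$, a contracting $\Pi$ with
\begin{equation}\label{eqn:separate}
\int\psi(z)\mu(x)\,d\Pi\le\int\psi\,d\gamma+3\varepsilon.
\end{equation}

Choose $\delta>0$ such that $\psi$ varies by at most $\varepsilon$ on sets of diameter at most $\delta$. Let $\mathcal Z$ be the vertex set of a subdivision of $Q'$ into cubes of diameter at most $\delta$. Partition $Q''$ into finitely many Borel sets $E_j$ of diameter at most $\delta$, and pick $e_j\in E_j$.

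Let $\psi_j\colon Q'\to\R$ be the convex function whose graph is the lower boundary of the polytope
\[
\operatorname{conv}\{(a,\psi(a,e_j))\mid a\in\mathcal Z\}.
\]
Every point of $Q'$ is a convex combination of the vertices of a small cube containing it. Hence $\psi_j\le\psi(\cdot,e_j)+\varepsilon$. Triangulate each $k$-dimensional lower face of the polytope without adding vertices, and project onto $Q'$. This gives a tiling of $Q'$ by simplices, on each of which
\[
\psi_j(x')=\sum_ib_i(x')\psi(a_i,e_j).
\]

Let $\Pi$ be the measure that Lemma \ref{lem:simplex} associates with these tilings. Set $\tilde\psi(x)=\psi_j(x')$ for $x''\in E_j$. Then $\tilde\psi$ is convex along $V$, and
\[
\int\psi\,dK_x\le\tilde\psi(x)+\varepsilon,\qquad\tilde\psi\le\psi+2\varepsilon.
\]
Jensen's inequality for the given martingale coupling yields $\int\tilde\psi\,d\mu\le\int\tilde\psi\,d\gamma$. These three inequalities prove \eqref{eqn:separate}.
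\end{proof}

\subsection{Estimates for the bars}

\begin{corollary}\label{col:lp}
Let $\Pi$ be contracting, let $\mu$ be a probability density on $Q$, and put $\pi=\mu\Pi$. Let $p$ be $k$-admissible, with conjugate exponent $q$. Then $G_\pi\ll\lambda$ and
\[
\norm{G_\pi}_{L^p}\le c\,d^2\norm\mu_{L^p},
\]
where $c=1/2$ if $k\le2$ and $c=(2-k/q)^{-1}$ if $k\ge3$. Moreover, if $k\ge3$ and $\mu\le M$, then $\tr G_\pi(E)\le\frac32d^2(M\lambda(E))^{2/k}$ for all Borel sets $E$.
\end{corollary}

\begin{proof}
For Borel $\varphi\ge0$ we have
\[
\int\varphi\,d\tr G_\pi=\int\mu(x)\varphi(x_t)\,d\Xi,\qquad d\Xi=(1-t)\abs{z-x}^2\,dt\,d\Pi.
\]
If $k\le2$, the images of $\Xi$ under $x$ and under $x_t$ are both at most $\frac12d^2\lambda$. H\"older's inequality then bounds the integral by $\frac12d^2\norm\mu_{L^p}\norm\varphi_{L^q}$.

If $k\ge3$, H\"older's inequality at fixed $t$ and \ref{i:mcp} give the bound
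\[
d^2\norm\mu_{L^p}\norm\varphi_{L^q}\int_0^1(1-t)^{1-k/q}\,dt.
\]
The last integral equals $(2-k/q)^{-1}$, since admissibility means that $q>k/2$. Absolute continuity follows directly from \ref{i:mcp}.

Finally, let $\mu\le M$ and $a=M\lambda(E)$. Then $\pi(x_{1-s}\in E)\le\min(1,as^{-k})$, and
\[
\int_0^\infty s\min(1,as^{-k})\,ds=\Big(\frac12+\frac1{k-2}\Big)a^{2/k}\le\frac32a^{2/k}.\qedhere
\]
\end{proof}

\begin{corollary}\label{col:ac}
Let $\mu\prec_c\gamma$ belong to $\mathcal P_1(\R^n)$, with $\mu\ll\lambda$. There is a martingale coupling $\pi$ of $\mu$ and $\gamma$ such that for all $t\in[0,1)$, $M>0$ and Borel sets $E$,
\begin{equation}\label{eqn:major}
\pi(x_t\in E)\le M(1-t)^{-n}\lambda(E)+\int(\mu-M)_+\,d\lambda.
\end{equation}
In particular, $(x_t)_\#\pi\ll\lambda$ for every $t<1$.
\end{corollary}

\begin{proof}
For compactly supported measures this follows from Strassen's theorem \cite{St} and Theorem \ref{thm:strassen} with $k=n$, since $\mu\le M+(\mu-M)_+$.

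In general, take a martingale $(X,Z)$ with marginals $\mu,\gamma$ and put
\[
Z_j=Z\one_{\{\abs Z\le j\}}+X-\E\big(Z\one_{\{\abs Z\le j\}}\mid X\big).
\]
Then $\E(Z_j\mid X)=X$ and $Z_j\to Z$ in $L^1$. Also $\abs{Z_j}\le3j$ on the event $\{\abs X\le j\}$. Let $\mu_j\prec_c\gamma_j$ be the laws of $X$ and $Z_j$ conditioned on this event, and let $\pi_j$ be couplings given by the compactly supported case.

The measures $\mu_j,\gamma_j$ converge weakly to $\mu,\gamma$, with uniformly integrable first moments. Hence a subsequence of $(\pi_j)$ converges to a martingale coupling $\pi$ of $\mu$ and $\gamma$. As $\mu_j\to\mu$ in $L^1$, inequality \eqref{eqn:major} passes to the limit for open $E$. Outer regularity of $\lambda$ extends it to Borel sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Corollary \ref{col:ac} to $(\mu,\gamma)$ and to $(\nu,\gamma)$. The resulting couplings $\pi_1,\pi_2$ satisfy $G_{\pi_i}\ll\lambda$, so Lemma \ref{lem:glue} gives \ref{i:ac}.

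If the data are supported in $\overline B(0,R)$, choose $\pi_1,\pi_2$ by Theorem \ref{thm:strassen} instead, with $k=n$ and $Q=[-\sqrt2R,\sqrt2R]^n$. This is possible by \eqref{eqn:support}, and $d^2=8nR^2$. Since $\abs{\rho_\sigma}\le\tr G_{\pi_1}+\tr G_{\pi_2}$, Corollary \ref{col:lp} gives \ref{i:ac}--\ref{i:weak}.
\end{proof}

\section{Faces of convex functions and case of summable third marginal}\label{s:leaves}

For a symmetric matrix $H$ put $\Lambda(H)=\max\{\langle He,e\rangle\mid\abs e\le1\}$. This function is non-negative and sublinear. It vanishes exactly when $H\le0$. Theorem \ref{thm:third} will follow by duality from the next statement, in which $q=1$ corresponds to bounded solutions.

\begin{proposition}\label{pro:approx}
Let $\Omega\subset\R^n$ be open and convex, of diameter $d<\infty$, and let $v\in\mathcal C^2(\R^n)$. There is a convex $u\colon\Omega\to\R$ such that for all $q\in[1,\infty)$
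\[
\norm{v-u}_{L^q(\Omega)}\le C(n)d^2\norm{\Lambda(-D^2v)}_{L^q(\Omega)}.
\]
\end{proposition}

We shall take for $u$ a best approximation of $v$ in an asymmetric $L^1$ distance. The estimate is then proved separately on each face of $u$.

\subsection{Disintegration}

A probability measure $m$ is \emph{$1/n$-concave} if
\[
m\big((1-t)E_0+tE_1\big)^{1/n}\ge(1-t)m(E_0)^{1/n}+t\,m(E_1)^{1/n}
\]
for all $t\in(0,1)$ and all compact $E_0,E_1$ of positive measure.

\begin{lemma}\label{lem:faces}
Let $m$ be the uniform probability measure on $\Omega$, and let $u\colon\Omega\to\R$ be convex. Let $m=\int m_\xi\,d\theta(\xi)$ be the disintegration with respect to $Du$. Then $m_\xi$ is $1/n$-concave for $\theta$-almost every $\xi$.
\end{lemma}

\begin{proof}
Fix compact sets $E_0,E_1$ and numbers $t\in(0,1)$, $a_0,a_1>0$. Put
\[
E_t=(1-t)E_0+tE_1,\qquad a_t^{1/n}=(1-t)a_0^{1/n}+ta_1^{1/n}.
\]
Let $B$ be a compact set with $\theta(B)>0$ on which $m_\xi(E_i)\ge a_i$ for $i=0,1$. Let $\theta_B$ be $\theta$ conditioned on $B$, and set $c=\theta(B)\lambda(\Omega)$. The probability measures
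\[
\kappa_i=\int m_\xi(\,\cdot\mid E_i)\,d\theta_B(\xi)
\]
have densities at most $1/(ca_i)$, and $(Du)_\#\kappa_i=\theta_B$. By Brenier's theorem, $Du$ induces the unique optimal coupling of $\kappa_i$ and $\theta_B$ for the quadratic cost.

Take probability densities $\theta_j$ with uniformly bounded supports, converging weakly to $\theta_B$. Let $T_0^j,T_1^j$ be the Brenier maps from $\theta_j$ to $\kappa_0,\kappa_1$. The Jacobian equation \cite[Theorem 4.4]{M} gives $\det DT_i^j\ge ca_i\theta_j$, $\theta_j$-almost everywhere. The map $T=(1-t)T_0^j+tT_1^j$ is again the gradient of a convex function. By Minkowski's determinant inequality, $\det DT\ge ca_t\theta_j$. Any gradient of a convex function satisfies $\int_{T^{-1}(E)}\det DT\,d\lambda\le\lambda(E)$; see \cite[Section 4]{M}. Therefore $T_\#\theta_j\le\lambda/(ca_t)$.

Along a subsequence, $(\mathrm{id},T_0^j,T_1^j)_\#\theta_j$ converges to the law of a triple $(P,X_0,X_1)$. Optimality is preserved in the limit \cite[Theorem 5.20]{V}, so $Du(X_0)=Du(X_1)=P$ almost surely. The point $X_t=(1-t)X_0+tX_1$ lies in $\Omega\cap E_t$ and has density at most $1/(ca_t)$. Moreover $P$ is a subgradient of $u$ at $X_t$, whence $Du(X_t)=P\in B$ almost surely. It follows that
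\[
ca_t\le\lambda\big(E_t\cap(Du)^{-1}(B)\big),\qquad\text{that is,}\qquad a_t\le\int m_\xi(E_t)\,d\theta_B(\xi).
\]

As $B$ is arbitrary, $m_\xi(E_t)\ge a_t$ for almost every $\xi$ such that $m_\xi(E_i)\ge a_i$, $i=0,1$. Outside one null set, this holds for all rational $t,a_0,a_1$ and all finite unions $E_0,E_1$ of closed dyadic cubes. Approximation of compact sets from outside, and of $t$ by rationals, completes the proof.
\end{proof}

\subsection{Estimate on a single face}

From now on $\eta=\frac1{16}(4n+4)^{-2n}$.

\begin{lemma}\label{lem:oneface}
Let $m$ be a $1/n$-concave probability measure on $\R^n$ whose support $F$ has diameter at most $d$. Let $w\in\mathcal C^2(\R^n)$ and $\phi=\Lambda(-D^2w)$. Suppose that $m(w\ge0)\ge\eta$ and that
\begin{equation}\label{eqn:caps}
\int_{\{w>0\}}\ell_+\,dm\le\eta\int\ell_+\,dm\quad\text{for every affine function }\ell.
\end{equation}
Then $\norm w_{L^q(m)}\le C(n)d^2\norm\phi_{L^q(m)}$ for all $q\in[1,\infty)$.
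\end{lemma}

\begin{proof}
If $F$ is a point, the hypotheses force $w=0$ there. Let $k=\dim F\ge1$. By Borell's theorem \cite{Bor}, $F$ is convex and $m$ has a density $\varrho$ with respect to the $k$-dimensional Lebesgue measure $\lambda_k$. On the relative interior of $F$ the density is positive and $\varrho^{1/(n-k)}$ is concave; if $k=n$, the density is constant. We set $\varrho=0$ on the relative boundary. Thus, for $x,y\in F$ and $t\in[0,1)$,
\begin{equation}\label{eqn:density}
\varrho((1-t)x+ty)\ge(1-t)^{n-k}\varrho(x).
\end{equation}
A change of variables then gives
\begin{equation}\label{eqn:mcp}
\big(x\mapsto(1-t)x+ty\big)_\#m\le(1-t)^{-n}m.
\end{equation}

For $x$ in the relative interior of $F$, consider the symmetric convex body
\[
N_x=\tfrac12\big((F-x)\cap(x-F)\big),
\]
a rescaled Macbeath region \cite{Mac}. If $y=x+a$ with $a\in N_x$, then $y=\frac12x+\frac12(x+2a)$ and $x=\frac23y+\frac13(x-2a)$, where $x\pm2a\in F$. Hence
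\begin{equation}\label{eqn:macbeath}
\tfrac12N_x\subset N_y\subset\tfrac32N_x,\qquad\varrho(y)\ge2^{-n}\varrho(x).
\end{equation}

\emph{Step 1: the set $\{w>0\}$ occupies at most a quarter of the volume of $x+N_x$.}
Translate so that $x=0$. Let $F^\circ$ be the polar body of $F$ in its span, let $\xi$ be the centroid of $F^\circ$, and put $\ell(y)=1+\langle y,\xi\rangle$. Since $\xi\in F^\circ$, we have $\ell\le2$ on $F$ and $\ell\ge\frac12$ on $N_0$.

By the classical property of centroids, $\xi-\frac1n(\zeta-\xi)\in F^\circ$ for every $\zeta\in F^\circ$. So if $y\in F$ and $\ell(y)\ge0$, then
\[
\langle-y,\zeta\rangle\le n-(n+1)\langle y,\xi\rangle\le2n+1\quad\text{for all }\zeta\in F^\circ.
\]
This says that $-y/(2n+1)\in F$. Consequently $y\in(4n+2)N_0$, and $\varrho(y)\le(2n+2)^n\varrho(0)$ by \eqref{eqn:density}. Now \eqref{eqn:caps} and \eqref{eqn:macbeath} give
\[
2^{-n-1}\lambda_k\big(N_0\cap\{w>0\}\big)\le2\eta(2n+2)^n(4n+2)^n\lambda_k(N_0).
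\]
The claim follows from the choice of $\eta$.

\emph{Step 2: the positive part.}
By Step 1, for at least half of the vectors $b\in N_x$ both $w(x+b)$ and $w(x-b)$ are non-positive. For these $b$, Taylor's formula gives
\[
2w(x)\le-\int_{-1}^1(1-\abs t)\langle D^2w(x+tb)b,b\rangle\,dt\le d^2\int_{-1}^1\phi(x+tb)\,dt.
\]
Let $\mathcal A_t\phi(x)$ be the $\lambda_k$-average of $\phi$ over $x+tN_x$. Averaging in $b$ yields
\[
w_+\le2d^2\int_0^1\mathcal A_t\phi\,dt.
\]

Suppose that $y\in x+tN_x$ with $t\le1$. Then \eqref{eqn:macbeath} shows that $x\in y+2tN_y$, that $\lambda_k(N_x)\ge(2/3)^k\lambda_k(N_y)$, and that $\varrho(x)\le2^n\varrho(y)$. By Fubini's theorem, $\int\mathcal A_t\varphi\,dm\le6^n\int\varphi\,dm$ for all $\varphi\ge0$. Applying this to $\varphi=\phi^q$ and using Jensen's inequality, we obtain
\[
\norm{w_+}_{L^q(m)}\le2\cdot6^nd^2\norm\phi_{L^q(m)}.
\]

\emph{Step 3: the negative part.}
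Let $\delta=\eta/(2n)$ and $x\in F$. By \eqref{eqn:mcp}, the points $z$ with $w((1-\delta)z+\delta x)<0$ form a set of $m$-measure at most
\[
(1-\delta)^{-n}(1-\eta)\le1-\eta/2.
\]
For every other $z\in F$, the error formula for linear interpolation on $[z,x]$ gives
\[
0\le w((1-\delta)z+\delta x)\le w_+(z)+\delta w(x)+\delta d^2\int_0^1\phi((1-t)z+tx)\,dt.
\]
Averaging over these $z$, we get
\[
w_-(x)\le\frac2\eta\int\Big(\frac{w_+(z)}\delta+d^2\int_0^1\phi((1-t)z+tx)\,dt\Big)\,dm(z).
\]
The image of $m\otimes m$ under $(x,z)\mapsto(1-t)z+tx$ is at most $2^nm$. This is \eqref{eqn:mcp}, applied in the variable with the larger coefficient. Hence
\[
\norm{w_-}_{L^q(m)}\le\frac2\eta\Big(\delta^{-1}\norm{w_+}_{L^q(m)}+2^nd^2\norm\phi_{L^q(m)}\Big).\qedhere
\]
\end{proof}

\subsection{Mass balance on the faces}

\begin{proof}[Proof of Proposition \ref{pro:approx}]
Let $m$ be the uniform probability measure on $\Omega$, and let $\mathcal K$ be the cone of integrable convex functions on $\Omega$. We minimise
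\[
J(u)=\int\big((1-\eta)(v-u)_++\eta(v-u)_-\big)\,dm
\]
over $\mathcal K$. A minimising sequence is bounded in $L^1$. Being convex, it has a locally uniformly convergent subsequence. By Fatou's lemma the limit $u$ is a minimiser.

The functional $J$ is convex and continuous on $L^1(m)$. Hence one of its subgradients at $u$ is non-negative on $\mathcal K-u$. This subgradient has the form $\eta-h$, with $\one_{\{v>u\}}\le h\le\one_{\{v\ge u\}}$. Comparison with $u+\psi$ and with $0$ shows that
\[
\int h\psi\,dm\le\eta\int\psi\,dm\quad\text{for all }\psi\in\mathcal K,
\]
with equality for $\psi=u$.

Thus $\eta^{-1}hm$ is a probability measure dominated by $m$ in convex order. By Strassen's theorem there is a martingale $(X,Y)$ with these two marginals, and $\E u(X)=\E u(Y)$. Conditioning on $X$ shows that the non-negative variable
\[
u(Y)-u(X)-\langle Du(X),Y-X\rangle
\]
has mean zero. So $Du(X)$ is a subgradient of $u$ at $Y$, and $Du(X)=Du(Y)$ almost surely.

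Disintegrate $m$ as in Lemma \ref{lem:faces}. For a Borel set $B$ and a convex $\psi\colon\R^n\to\R$, Jensen's inequality gives
\[
\E\big(\one_B(Du(X))\psi(X)\big)\le\E\big(\one_B(Du(Y))\psi(Y)\big).
\]
Since $B$ is arbitrary, $\int h\psi\,dm_\xi\le\eta\int\psi\,dm_\xi$ for almost every $\xi$. We use this for $\psi=\pm1$ and for $\psi=\ell_+$, first with rational affine $\ell$ and then, by continuity, with all affine $\ell$.

On the set $\{Du=\xi\}$ the function $u$ agrees with an affine function $u_\xi$. We conclude that for almost every $\xi$ the measure $m_\xi$ and the function $w=v-u_\xi$ satisfy the hypotheses of Lemma \ref{lem:oneface}. As $D^2w=D^2v$, it remains to raise its conclusion to the power $q$ and to integrate in $\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:third}}

\begin{proof}[Proof of Theorem \ref{thm:third}]
The case $p=1$ is contained in Theorem \ref{thm:main}. Let $p>1$, with conjugate exponent $q<\infty$. Centre the given ball at the origin, and put $\Omega=B(0,2R)$ and $f=\gamma-\mu$.

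By \eqref{eqn:support}, $\mu$ and $\gamma$ are compactly supported in $\Omega$. As $\mu\prec_c\gamma$, we have $\int uf\,d\lambda\ge0$ for every convex $u\colon\Omega\to\R$. Proposition \ref{pro:approx}, applied to $-v$, therefore gives
\[
\int vf\,d\lambda\le K\norm{\Lambda(D^2v)}_{L^q(\Omega)},\qquad K=C(n)R^2\norm f_{L^p},
\]
for all smooth $v$.

The functional $D^2v|_\Omega\mapsto\int vf\,d\lambda$ is well defined, since $f$ annihilates affine functions. By the Hahn--Banach theorem, there is a symmetric field $\rho_1\in L^p(\Omega)$ that represents it and satisfies
\[
\int_\Omega\langle H,\rho_1\rangle\,d\lambda\le K\norm{\Lambda(H)}_{L^q(\Omega)}
\]
for all symmetric fields $H\in L^q(\Omega)$. Taking $H\le0$ shows that $\rho_1\ge0$. Taking $H=\varphi\,\mathrm{Id}$ shows that $\norm{\rho_1}_{L^p}\le K$. Extended by zero, $\rho_1$ solves $\dv^2\rho_1=\gamma-\mu$ in $\R^n$.

Construct $\rho_2$ in the same way from $\gamma-\nu$, and apply Lemma \ref{lem:glue}.
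\end{proof}

\section{Concentration of optimal solutions}\label{s:sharp}

Throughout this section $\zeta\colon\R\to[0,1]$ is a smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\subsection{Two leaves meeting at a point}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\mathcal S=[0,\infty)^n$. Let $U$ be a random vector with a smooth density, compactly supported in the interior of $\mathcal S$. Put
\[
\mu=\tfrac23\law(U/2)+\tfrac13\law(-U),\qquad\nu=\tfrac13\law(U)+\tfrac23\law(-U/2).
\]
Independently of $U$, choose with equal probabilities one of the triples
\[
(U/2,U,U),\qquad(U/2,-U/2,0),\qquad(-U,-U/2,-U).
\]
This defines a plan in $\Sigma(\mu,\nu)$ of cost $\frac16\E\abs U^2$.

For a rotation $O$ let
\[
u_O(x)=\frac12\sum_{i=1}^n(Ox)_i\abs{(Ox)_i}.
\]
Its derivative is $1$-Lipschitz. For $O$ in a neighbourhood $\mathcal N$ of the identity we have $OU\in\mathcal S$ almost surely, and then $\int u_O\,d(\nu-\mu)=\frac16\E\abs U^2$. Hence all these functions are optimal potentials.

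Let $\rho=\hat\rho\abs\rho$ be any optimal solution. We claim that it is concentrated on $\mathcal S\cup-\mathcal S$. At $\abs\rho$-almost every $x$, Lemma \ref{lem:slack} applies simultaneously to all $O$ in a countable dense subset of $\mathcal N$. Suppose that such a point $x$ lies outside $\mathcal S\cup-\mathcal S$. Let $e$ be a unit eigenvector of $\hat\rho(x)$ with eigenvalue $\kappa\ne0$.

For $O$ in some non-empty open subset of $\mathcal N$, the point $Ox$ lies in a fixed open orthant with coordinates of both signs. For these $O$ the Hessian of $u_O$ equals $O^*JO$ near $x$, with a fixed diagonal sign matrix $J\ne\pm\mathrm{Id}$. Lemma \ref{lem:slack} and continuity in $O$ give
\[
JOe=\operatorname{sign}(\kappa)\,Oe
\]
on this open set of rotations. But the vectors $Oe$ fill an open subset of the sphere, so they span $\R^n$. This contradiction proves the claim.

Now apply \eqref{eqn:test} to $v(x)=\zeta((x_1+\dots+x_n)/r)$. For small $r$ we have $\int v\,d(\nu-\mu)=-\frac13$. The Hessian of $v$ is $O(r^{-2})$, and on $\mathcal S\cup-\mathcal S$ it vanishes outside $\overline B(0,r)$. Thus, for some $c>0$,
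\begin{equation}\label{eqn:lower}
\abs\rho\big(\overline B(0,r)\big)\ge cr^2\quad\text{for all small }r.
\end{equation}

If $n\ge3$ and $\rho\in L^{n/(n-2)}$, H\"older's inequality makes the left-hand side $o(r^2)$. If $n=2$ and $\rho$ is continuous, then $\rho(0)=0$ by the claim, and the left-hand side is again $o(r^2)$. Both contradict \eqref{eqn:lower}.
\end{proof}

\subsection{One concave direction}

We now work in $\R^k\times\R$, with variables $(x,s)$ and $k\ge3$. In the example below, a fixed share of the third marginal is concentrated, in each slice $\{s=\mathrm{const}\}$, on a very small cap. The cap changes with $s$ so often that the data remain bounded.

\begin{lemma}\label{lem:caps}
There are disjoint compact convex sets $K_j\subset\overline B(0,3)\subset\R^k$, $j\ge1$, of positive volume, and a convex function $\psi\in\mathcal C^2(\R^k)$ such that
\begin{enumerate}[label=(\roman*)]
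\item\label{i:small} $K_j\subset B(c_j,r_j)$, where $\abs{c_j}>2$, $r_j\le\frac1{20}$ and $\sum_j\lambda(K_j)\log\frac1{2r_j}=\infty$;
\item\label{i:strict} $\psi\ge0$, $\psi=0$ on $B(0,2)$, and $D^2\psi$ is positive definite on $\{\psi>0\}$;
\item\label{i:order} $\min_{K_j}\psi>\max_{K_{j'}}\psi$ whenever $j<j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ge2$ let $h_i$ be a fixed multiple of $1/(i\log^2i)$, normalised by $\sum_ih_i=10^{-4}$. Put $R_2=3$ and $R_{i+1}=R_i-h_i$. For each $i$ choose a maximal $5\sqrt{h_i}$-separated set of unit vectors $e$. It has at least $ch_i^{-(k-1)/2}$ elements, with $c=c(k)>0$.

Enumerate the pairs $(i,e)$ by $j=1,2,\dots$ so that $i$ is non-decreasing. For the $j$-th pair put $c_j=R_ie$, $r_j=5\sqrt{h_i}$ and
\[
B_j=\overline B(-e,1+R_{i+1}),\qquad K_j=\{x\mid\abs x\le R_i,\ \langle x,e\rangle\ge R_i-h_i/2\}.
\]
Then $B_j\supset\overline B(0,R_{i+1})$ and $\dist(K_j,B_j)\ge h_i/2$. If $\abs x\le R_i$ and $x\notin B_j$, then
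\[
\langle x,e\rangle>R_{i+1}-\tfrac12(R_i^2-R_{i+1}^2)\ge R_i-4h_i,
\]
and so $\abs{x-c_j}^2<24h_i$. Thus
\[
K_j\subset\overline B(0,R_i)\setminus B_j\subset B(c_j,r_j).
\]
For fixed $i$ the balls $B(c_j,r_j)$ are disjoint. It follows that $K_{j'}\subset B_j$ whenever $j'>j$; in particular the caps are disjoint. Each of them has volume at least $ch_i^{(k+1)/2}$. Since $\sum_ih_i\log(1/h_i)=\infty$, we get \ref{i:small}.

Choose $\varepsilon_j>0$ decreasing so quickly that $\sum_{j'>j}\varepsilon_{j'}<\varepsilon_j\dist(K_j,B_j)^3$, and let
\[
\psi=\sum_j\varepsilon_j\dist(\cdot,B_j)^3.
\]
Each term is convex and $\mathcal C^2$, with positive definite Hessian outside $B_j$. The series converges locally in $\mathcal C^2$, which gives \ref{i:strict}. On $K_{j'}$ the terms of index less than $j'$ vanish, and all the distances are at most $1$. This gives \ref{i:order}.
\end{proof}

\begin{proposition}\label{pro:saddle}
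Let $k\ge3$. There are bounded, compactly supported probability densities $\mu\prec_{c-c}\nu$ on $\R^k\times\R$ for which the problem
\begin{equation}\label{eqn:saddle}
\dv_x^2A-\partial_s^2b=\nu-\mu,\qquad A\ge0,\quad b\ge0,
\end{equation}
has no compactly supported solution with $b\in L^1$ and $A\in L^{k/(k-2)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the data.}
With the notation of Lemma \ref{lem:caps}, let $W$ be uniform on $E=\bigcup_jK_j$. On $E$ we have $\psi>0$, hence $D\psi\ne0$. So $\psi(W)$ has a density. Put
\[
\chi(a)=\mathbb P(\psi(W)>a),\qquad\tau=\chi\circ\psi,\qquad S=\tau(W).
\]
The function $\chi$ is absolutely continuous and non-increasing, with $\chi(0)=1$, and $S$ is uniform on $[0,1]$. By Lemma \ref{lem:caps}\ref{i:order}, there are disjoint open intervals $I_j\subset(0,1)$ of length $\abs{I_j}=\lambda(K_j)/\lambda(E)$ such that, almost surely, $S\in I_j$ if and only if $W\in K_j$.

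Let $U$ be uniform on the unit ball of $\R^k$ and $T$ uniform on $[2,3]$, with $U,T,W$ independent. Define
\begin{align*}
\mu&=\tfrac47\law\big(\tfrac34U+\tfrac14W,\,S\big)+\tfrac37\law(W,T),\\
\nu&=\tfrac37\law(U,S)+\tfrac47\law\big(W,\,\tfrac14S+\tfrac34T\big).
\end{align*}
By independence, all four laws have bounded densities. If $g$ is convex in $x$ and concave in $s$, then
\begin{equation}\label{eqn:jensen}
7\int g\,d\mu\le\E\big(3g(U,S)+g(W,S)+3g(W,T)\big)\le7\int g\,d\nu.
\end{equation}
Hence $\mu\prec_{c-c}\nu$.

\emph{Step 2: a test function.}
Let $A,b\in L^1$ be a compactly supported solution of \eqref{eqn:saddle}. Choose $M$ so large that the open set $\{\psi<M\}\times\R$ contains the supports of $A,b,\mu,\nu$. On this set define
\[
g(x,s)=-\int_{\psi(x)}^M(s-\chi(a))_+\,da.
\]
The function $g(\cdot,S)$ is constant on the convex set $\{\psi\le\psi(W)\}$, which contains $U$ and $W$. The function $g(W,\cdot)$ is affine on $[S,\infty)$. Both inequalities in \eqref{eqn:jensen} are therefore equalities, and $\int g\,d(\nu-\mu)=0$.

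For fixed $s$, the function $g$ is a convex function of $\psi(x)$, with derivative $(s-\tau(x))_+$. Thus, in the sense of distributions,
\[
D_x^2g\ge(s-\tau(x))_+D^2\psi(x).
\]
For fixed $x$, the measure $-\partial_s^2g$ is the image under $\chi$ of the Lebesgue measure on $[\psi(x),M]$. Let $\omega$ be the density of $\chi_\#(\min(1,\abs{\chi'})\,da)$. Since $\chi_\#(\abs{\chi'}\,da)$ is the Lebesgue measure on $[0,1]$, we have $0<\omega\le1$ almost everywhere on $(0,1)$. As $0<\chi(a)<\tau(x)$ implies $\psi(x)<a<M$, we get
\[
-\partial_s^2g\ge\omega(s)\one_{\{0<s<\tau(x)\}}.
\]

Test \eqref{eqn:saddle} with mollifications of $g$. The two lower bounds are locally bounded functions, so dominated convergence yields
\[
0\ge\int\Big((s-\tau)_+\langle D^2\psi,A\rangle+\omega(s)\one_{\{0<s<\tau\}}\,b\Big)\,dx\,ds.
\]
Consequently $b=0$ almost everywhere on $\{0<s<\tau(x)\}$. Also $A=0$ almost everywhere on the open set
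\[
\mathcal O=\{(x,s)\mid\psi(x)>0,\ s>\tau(x)\}.
\]

\emph{Step 3: identification of $b$.}
On $\mathcal O$ the equation reads $\partial_s^2b=\mu-\nu$. The two laws involving $U$ do not charge $\mathcal O$, because at their points $\psi(x)\le\psi(W)$ and so $\tau(x)\ge S$. Recall that $b$ vanishes for large $s$. Integrating twice from above, we find that for almost every $(x,s)\in\mathcal O$ with $s<1$,
\[
b(x,s)=\frac{\one_E(x)}{7\lambda(E)}\,\E\Big(3(T-s)-4\big(\tfrac14\tau(x)+\tfrac34T-s\big)\Big)=\frac{\one_E(x)}{7\lambda(E)}\,(s-\tau(x)).
\]
On $\{\psi=0\}$ we have $\tau=1$. Together with Step 2 this shows that
\[
b=\frac{\one_E(x)}{7\lambda(E)}(s-\tau(x))_+\quad\text{almost everywhere on }\R^k\times(0,1).
\]
Hence $\partial_s^2b=\frac17\law(W,S)$ on this strip. Since $\mu$ and $\nu$ do not charge $\{\abs x>\frac32\}\times(0,1)$, we arrive at
\begin{equation}\label{eqn:source}
\dv_x^2A=\tfrac17\law(W,S)\quad\text{on }\{\abs x>\tfrac32\}\times(0,1).
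\end{equation}

\emph{Step 4: concentration.}
Let $p=k/(k-2)$ and $L_j=\log\frac1{2r_j}>1$, and put
\[
\varphi_j(x)=\zeta\Big(L_j^{-1}\log\frac1{2\abs{x-c_j}}\Big).
\]
This function equals $1$ on $B(c_j,r_j)\supset K_j$, and is supported in $\overline B(c_j,\frac12)\subset\{\abs x>\frac32\}$. In between, its Hessian is bounded by $CL_j^{-1}\abs{x-c_j}^{-2}$. Hence
\[
\norm{D^2\varphi_j}_{L^{k/2}(\R^k)}\le CL_j^{2/k-1}=CL_j^{-1/p}.
\]
Test \eqref{eqn:source} with $\varphi_j(x)$ times smooth functions of $s$ increasing to $\one_{I_j}$. H\"older's inequality gives
\[
\tfrac17\abs{I_j}\le C\norm A_{L^p(\R^k\times I_j)}\abs{I_j}^{1-1/p}L_j^{-1/p}.
\]
Therefore $\norm A_{L^p}^p\ge c\sum_j\abs{I_j}L_j$, which is infinite by Lemma \ref{lem:caps}\ref{i:small}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cc}}

\begin{lemma}\label{lem:block}
Let $\mu\prec_{c-c}\nu$ be compactly supported, and let $\rho\in L^1$ be an optimal solution. Then $\rho$ is compactly supported. Moreover $\rho=A\oplus(-B)$, where $A$ and $B$ are positive semi-definite fields acting on $V_1$ and $V_2$, respectively.
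\end{lemma}

\begin{proof}
Write $(x,s)\in V_1\times V_2$ and $u=\frac12(\abs x^2-\abs s^2)$. For any competitor $v$ in \eqref{eqn:dual} the function $u-v$ is convex-concave, so $u$ is an optimal potential, as in \cite[Proposition 3.7]{C}. Lemma \ref{lem:slack} now gives the block form.

Let $\mu,\nu$ be supported in $\{\abs x\le R,\ \abs s\le R\}$. Choose a smooth convex function of $x$ with bounded Hessian, which vanishes for $\abs x\le R$ and has positive definite Hessian elsewhere. By \eqref{eqn:test}, $A=0$ for $\abs x>R$. Similarly $B=0$ for $\abs s>R$.

Next test the equation with $\beta(x)\varphi(s)$, where both factors are smooth and compactly supported, $\beta=\frac12\abs x^2$ near $\{\abs x\le R\}$, and $\varphi$ is supported in $\{\abs s>R\}$. We get $\int\varphi\tr A\,d\lambda=0$. So $A=0$ for $\abs s>R$ as well. In the same way $B=0$ for $\abs x>R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cc}]
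Assume \ref{i:range}, and let $\sigma$ be an optimal plan with third marginal $\gamma$. By \cite[Theorem 3.13]{C}, $z=P_{V_2}x+P_{V_1}y$ for $\sigma$-almost every triple. Hence $z-x\in V_1$ and $z-y\in V_2$.

If one of the subspaces is trivial, then $\gamma$ equals $\mu$ or $\nu$, and Theorem \ref{thm:third} gives \ref{i:est}. Otherwise, apply Theorem \ref{thm:strassen} to $(\mu,\gamma)$ with $V=V_1$ and to $(\nu,\gamma)$ with $V=V_2$, on cubes provided by \eqref{eqn:support}. The exponent $p$ is admissible for both dimensions. Corollary \ref{col:lp} and Lemma \ref{lem:glue} then give \ref{i:est}.

Clearly \ref{i:est} implies \ref{i:qual}.

Suppose finally that \ref{i:range} fails. Exchanging $(\mu,V_1)$ with $(\nu,V_2)$ if necessary, we may assume that $V_1=\R^k$ and $V_2=\R^l$, where $k\ge3$, $l\ge1$ and $p\ge k/(k-2)$. Take the densities of Proposition \ref{pro:saddle}, and form their products with the uniform density on $[0,1]^{l-1}$. The resulting densities are bounded, compactly supported and in convex-concave order.

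If they had an optimal solution in $L^p$, then by Lemma \ref{lem:block} it would be compactly supported and of the form $A\oplus(-B)$. Integrating $A$ and $B_{11}$ over the last $l-1$ variables would give a compactly supported solution of \eqref{eqn:saddle} in $L^p$, and hence in $L^{k/(k-2)}$. This contradicts Proposition \ref{pro:saddle}, so \ref{i:qual} fails.
\end{proof}

\end{document}
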